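# Optimal Approximation of Belief Net Responses via Network Replication

Claude

*Autonomous unpublished manuscript*

## Abstract

When the parameters of a discrete belief net have Dirichlet posterior distributions, the response to a query is a random variable. Hooper *et al.* (2009) approximate its mean and variance by running inference on two replicates of the network. We ask how much accuracy $k$ replicates can guarantee when nothing is assumed about the size of the network. Let $M$ be the effective sample size multiplied by the probability of the evidence. The best possible worst-case error for the mean has order $M^{-1}$ with one replicate, and order $M^{-(k+2)/2}$ with $k\ge2$ replicates. A simple extrapolation attains these rates. Thus the second replicate gains a full power of $M$ and each later one gains half a power, although on any fixed network the error is $O(M^{-k})$. We also show that the doubling variance has error $O(M^{-2})$ uniformly over networks, while the delta method has worst-case error of order $M^{-1}$. The upper bounds rest on a sharp Poincaré inequality that holds for every directed acyclic graph.

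## 1 INTRODUCTION

A network with two nodes shows the issue. Let $A$ record which of $d$ clinics a patient attends, and let its child $B$ be a binary test result. Suppose the posterior spreads an effective sample size $m$ evenly over the $2d$ cells. The joint table is then Dirichlet, so the query $P(B=1\mid\Theta)=\sum_a\theta_a\theta_{1|a}$ has a Beta$(m/2,m/2)$ distribution. Its variance and the delta method approximation are, respectively,

$$\frac1{4(m+1)}\qquad\text{and}\qquad\frac1{4(m+d)}.\tag{1}$$

For fixed $d$, the relative error is $O(1/m)$. For $d=m$, about half the variance is missed, however large $m$ becomes. A rate proved for a fixed network can therefore mislead when many table rows hold few observations.

Cooper and Herskovits (1992) identified the plug-in response with the posterior query mean after one extra observation of the evidence. Van Allen *et al.* (2001, 2008) developed the delta method for the query variance, and Hooper (2008) studied exact query distributions. Hooper *et al.* (2009) introduced the doubled network, which supplies two extra observations. Their adjusted means have error $O(m^{-3/2})$. Their doubling and delta variances both have relative error $O(m^{-1})$. The constants in these rates depend on the network. More recently, Nakamura *et al.* (2026) studied the complexity of computing the exact variance of an unconditional query.

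We ask what happens when the network is tripled, quadrupled, and so on, and which guarantees survive when it is allowed to grow. Table 1 gives the answer. Here $M$ is $m$ times the probability of the evidence. The last column places no restriction on the graph, the domain sizes, or the smallest row count. Its rates for the mean cannot be improved by any other formula that uses the same number of replicates of the query.

Table 1: Absolute errors. The symbol $\asymp$ indicates matching upper and lower bounds.

| Approximation | Fixed network | Worst case over networks |
|---|---|---|
| Mean, one replicate | $O(m^{-1})$ | $\asymp M^{-1}$ |
| Mean, two replicates | $O(m^{-2})$ | $\asymp M^{-2}$ |
| Mean, $k\ge3$ replicates | $O(m^{-k})$ | $\asymp M^{-(k+2)/2}$ |
| Variance, delta method | $O(m^{-2})$ | $\asymp M^{-1}$ |
| Variance, doubling | $O(m^{-2})$ | $O(M^{-2})$ |

Several ideas are borrowed. Extrapolating to zero replicates recalls the replica method (Mézard *et al.*, 1987) and the higher-order jackknife (Schucany *et al.*, 1971). Our Poincaré inequality extends the one for a single Dirichlet distribution or process (Shimakura, 1977; Stannat, 2000; Last and Picker, 2026). Applying such an inequality to a conditional variance follows the plan of Chatterjee (2009).

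Section 2 sets up notation. Sections 3 and 4 bound the variances and cumulants of unconditional queries. Section 5 derives the upper bounds in Table 1, and Section 6 proves the lower bounds for the mean. Section 7 discusses limitations and summarizes the results.

## 2 BACKGROUND

### 2.1 ROWS AND SAMPLE SIZE

List the variables $X_1,\dots,X_n$ with parents before children. All domains are finite. A *row* $a$ consists of a variable and a configuration of its parents, and $1_a(x)$ indicates that $x$ agrees with this configuration. The rows of $X_i$ form table $i$.

Under the posterior, the vectors $(\theta_{b|a})_b$ are independent and Dirichlet, with means $\pi_{b|a}$ and hyperparameters $\alpha_a\pi_{b|a}$. We allow structural zeros, hence deterministic nodes, and discard entries, rows and configurations of probability zero. Conditioning on the data is implicit throughout.

Let $P_\Theta$ be the joint distribution of the variables given the parameters. Its mean $P$ is the network with tables $\pi$. For any measure, we write $P(f)$ for the integral of $f$. Define

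$$m=\min_a\frac{\alpha_a}{P(1_a)},\qquad \nu=mP_\Theta,\qquad\lambda=mP.$$

Thus

$$E\,\nu(1_a)=\lambda(1_a)\le\alpha_a.\tag{2}$$

The BDe constraints used in the experiments of Hooper *et al.* (2009) say that equality holds in (2) for every row. In that case $m$ is the usual effective sample size. Our upper bounds hold for all hyperparameters, and our lower bounds satisfy the BDe constraints.

### 2.2 REPLICATED NETWORKS

For a hypothesis $h$ and evidence $e$, put $Q=P_\Theta(h\mid e)$ and $R=P_\Theta(e)$. Write $\mu_q,\mu_r$ for their means and $\sigma_{qq},\sigma_{rr}$ for their variances. Set $M=m\mu_r$.

The $k$-fold network consists of $k$ replicates of the variables, independent given $\Theta$. Its predictive tables have entries $E\prod_j\theta_{b_j|a_j}$, which are ratios of rising factorials. Inference in this network yields the probability that the first $j$ replicates satisfy $e$ and the first $i$ also satisfy $h$:

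$$E(Q^iR^j),\qquad 0\le i\le j\le k.\tag{3}$$

A *$k$-replicate approximation* is any function of the numbers (3), the graph, and $m$.

The query mean after $j$ extra observations of the evidence is $q^{(j)}=E(QR^j)/E(R^j)$. The target is $q^{(0)}=\mu_q$. Polynomial extrapolation from $j=1,\dots,k$ gives

$$\tilde q_k=\sum_{j=1}^k(-1)^{j-1}\binom kj q^{(j)}.\tag{4}$$

In the notation of Hooper *et al.* (2009), the plug-in response is $\hat q_1=q^{(1)}=P(h\mid e)$, while $\hat q_2=q^{(2)}$ and $\hat q_3=\tilde q_2$. Cancelling a common factor in their expression (14) gives

$$\hat q_4=\hat q_1-(\hat q_2-\hat q_1)\frac{1+\tau}{1-\tau},\qquad\tau=\frac{\sigma_{rr}}{\mu_r(1-\mu_r)},\tag{5}$$

with $\tau=0$ if $\mu_r=1$. Their delta approximation $\hat v_1$ is the variance of the linear Taylor expansion of $Q$ at $\pi$. Their doubling approximation is $\hat v_2=E(Q^2R^2)/E(R^2)-\hat q_2^2$.

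### 2.3 DIRICHLET IDENTITIES

We use three standard facts about one row, whose label we omit. First, $\theta_b=G_b/G$, where the $G_b$ are independent Gamma$(\alpha\pi_b)$ variables and their sum $G$ is independent of $\theta$.

Second, for smooth $\phi$, let $\Gamma(\phi)$ be the variance of $\partial\phi/\partial\theta_b$ when $b$ is drawn from $\theta$. The Dirichlet Poincaré inequality (Shimakura, 1977; see Last and Picker, 2026, Theorem 8.1) states that

$$\operatorname{Var}\phi\le\alpha^{-1}E\,\Gamma(\phi).\tag{6}$$

Third, integration by parts gives

$$E\{(\theta_b-\pi_b)\phi\}=\alpha^{-1}E(\mathcal D_b\phi),\qquad \mathcal D_b=\theta_b\Big(\frac\partial{\partial\theta_b}-\sum_c\theta_c\frac\partial{\partial\theta_c}\Big).\tag{7}$$

We write $\kappa$ for joint cumulants and $\|\cdot\|_p$ for $L^p$ norms. Constants $C$, and those implied by $O(\cdot)$, depend only on moment orders and on $k$, except where the network is explicitly held fixed.

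## 3 A VARIANCE INEQUALITY

We first extend (6) from a row to a network. Let $\phi(\Theta)$ be smooth, and let $\Gamma_a$ be $\Gamma$ acting on row $a$. Write $E_{<i}$ for integration over tables $1,\dots,i-1$.

Reveal the tables from last to first. Decomposing the variance along this sequence, and applying the Efron–Stein inequality and (6) within each table, gives

$$\operatorname{Var}\phi\le\sum_i\ \sum_{a\text{ in table }i}\alpha_a^{-1}E\,\Gamma_a(E_{<i}\phi).$$

For $a$ in table $i$, the mass $\nu(1_a)$ depends only on earlier tables. The Minkowski and Cauchy–Schwarz inequalities therefore yield

$$\Gamma_a(E_{<i}\phi)\le\{E_{<i}\Gamma_a(\phi)^{1/2}\}^2\le\lambda(1_a)\,E_{<i}\frac{\Gamma_a(\phi)}{\nu(1_a)}.$$

By (2), we obtain

$$\operatorname{Var}\phi\le E\sum_a\frac{\Gamma_a(\phi)}{\nu(1_a)}.\tag{8}$$

The sum is $1/m$ times the squared gradient of $\phi$ in the Fisher metric of the network. Under BDe constraints, equality holds when $\phi$ is an entry in the table of a root.

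Now take $\phi=\Phi(\nu)$ and write $\Phi'(x)=\partial\Phi/\partial\nu(x)$. For $a$ in table $i$,

$$\partial\phi/\partial\theta_{b|a}=\nu(1_a)\,P_\Theta(\Phi'\mid a,X_i=b).$$

Table $i$ thus contributes $\nu(g_i^2)$ to the sum in (8), where

$$g_i=P_\Theta(\Phi'\mid X_i,pa(X_i))-P_\Theta(\Phi'\mid pa(X_i)).$$

By the Markov property, $g_i$ is the conditional expectation, given $X_i$ and its parents, of $P_\Theta(\Phi'\mid X_{\le i})-P_\Theta(\Phi'\mid X_{<i})$. These martingale differences are orthogonal. Hence

$$\operatorname{Var}\Phi(\nu)\le m\,E\operatorname{Var}_{P_\Theta}(\Phi')\le E\,\nu(|\Phi'|^2).\tag{9}$$

Summing over coordinates extends (9) to vector and matrix functions.

Higher moments follow by iteration. Let $|f|\le1$, $N=\lambda(f^2)$ and $Z=\nu(f)-\lambda(f)$. We claim that

$$E|Z|^p\le C(N+N^{p/2}),\qquad p\ge2.\tag{10}$$

The case $p=2$ is (9). Suppose (10) holds for an even $p$. Applying (9) to $Z^p$, and then Young's inequality, gives

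$$EZ^{2p}\le(EZ^p)^2+p^2E\{Z^{2p-2}\nu(f^2)\}\le(EZ^p)^2+\tfrac12EZ^{2p}+C\,E\nu(f^2)^p.$$

The hypothesis for $f$ and for $f^2$ bounds the first and last terms by $C(N+N^p)$. This proves (10) for powers of two. For other $p$, choose a power of two $p'>p$. Use $\|Z\|_p\le\|Z\|_{p'}$ if $N\ge1$, and $|Z|^p\le Z^2+Z^{p'}$ otherwise. We have proved the following.

**Proposition 1.** Inequalities (8), (9) and (10) hold for every discrete network with independent Dirichlet rows. Under BDe constraints, the optimal Poincaré constant in the Fisher metric is $1/m$, provided some root is not deterministic.

## 4 CUMULANTS

Fix $f$ with $|f|\le1$, let $N\ge\max\{1,\lambda(f^2)\}$, and put $Z=\nu(f)-\lambda(f)$. By (10), the $k$th cumulant of $Z$ is $O(N^{k/2})$. In this section we save a factor $N^{1/2}$ for $k\ge3$. The networks of Section 6 show that no further saving is possible.

### 4.1 A MARTINGALE

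Put $d_i=P(f\mid X_{\le i})-P(f\mid X_{<i})$, $\sigma_i^2=P(d_i^2\mid X_{<i})$, and $s_i=\sigma_1^2+\dots+\sigma_i^2$. Then $|d_i|\le2$, $\sigma_i^2\le1$, and

$$P(s_n-s_{i-1}\mid X_{<i})\le1,\qquad\lambda(s_n)\le\lambda(f^2),\qquad\lambda(s_n^2)\le2N.\tag{11}$$

The first quantity is a conditional variance of $f$. The third bound follows from the first two, since $s_n^2\le2\sum_i\sigma_i^2(s_n-s_{i-1})$.

For $a$ in table $i$, define

$$f_{ab}(x)=1_a(x)\,d_i(x_{<i},b),\qquad y_{ab}=\nu(f_{ab}),\qquad D_a=\sum_b\theta_{b|a}y_{ab}.$$

The $y_{ab}$ depend only on earlier tables, and $\sum_b\pi_{b|a}y_{ab}=0$. Ordering the rows table by table makes $Z=\sum_i\nu(d_i)=\sum_aD_a$ a sum of martingale differences. For $l\ge2$, let

$$c_{a,l}=(\alpha_a+1)^{1-l}\sum_b\pi_{b|a}|y_{ab}|^l,\qquad K_l=\sum_ac_{a,l}.$$

The conditional variance of $D_a$ is $c_{a,2}$. Writing $V=K_2$, we have $EV=\operatorname{Var}Z\le N$.

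By (2), we have $\lambda(f_{ab})^2\le\alpha_a\lambda(f_{ab}^2)$ and $\lambda(f_{ab}^2)\le4\alpha_a$. With (10), these give $E|y_{ab}|^l\le C(\alpha_a+1)^{l-1}\lambda(f_{ab}^2)$. Since $\sum_{a,b}\pi_{b|a}f_{ab}^2=s_n$, it follows that

$$EK_l\le CN.\tag{12}$$

Finally, let $F(x)$ be the vector with coordinates $\{\pi_{b|a}/(\alpha_a+1)\}^{1/2}f_{ab}(x)$, and put $Y=\nu(F)$. With $\alpha_{\min}=\min_a\alpha_a$,

$$V=|Y|^2,\qquad|F|^2\le s_n/(1+\alpha_{\min}).\tag{13}$$

### 4.2 STABILITY OF THE CONDITIONAL VARIANCE

We next show that $\operatorname{Var}V\le CN$. Draw $X$ from $P_\Theta$, and let $E$ also average over $X$. By (9),

$$\operatorname{Var}V\le4m\,E\langle Y,F(X)\rangle^2.\tag{14}$$

Since $|F|$ has no uniform bound, we split $F$ into bounded pieces. Let $F_i$ be the part of $F$ belonging to table $i$. For each $x$, define block $j$ as the set of indices $i$ with $\lfloor s_{i-1}(x)\rfloor=j$. Let $\bar F_j(x)$ be the sum of the $F_i(x)$ over this block. The $\sigma_i^2$ sum to at most 2 in each block, so the $\bar F_j(x)$ are orthogonal with squared lengths at most 2.

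Let $\epsilon_i$ indicate that $i$ ends its block. If $i$ ends block $j$, put $\gamma_i=|\langle Y,\bar F_j(X)\rangle|$, and otherwise put $\gamma_i=0$. Both $\epsilon_i$ and $\gamma_i$ are determined by $X_{<i}$ and the tables before $i$. Given this information, the remaining variables have distribution $P(\cdot\mid X_{<i})$. Now

$$\sum_{l\ge i}\epsilon_l\le2+s_n-s_{i-1},$$

so this sum has conditional mean at most 3, by (11).

We use an argument familiar from martingale proofs of Fefferman's inequality (Garsia, 1973). Put $W_i=\gamma_1+\dots+\gamma_i$. Then

$$E\sum_i\epsilon_iW_i^2=E\sum_i(W_i^2-W_{i-1}^2)\sum_{l\ge i}\epsilon_l\le3EW_n^2.$$

Also $W_n^2\le2\sum_i\epsilon_iW_i\gamma_i$. Cauchy–Schwarz gives $EW_n^2\le12E\sum_i\gamma_i^2$. Since $|\langle Y,F(X)\rangle|\le W_n$, expression (14) yields

$$\operatorname{Var}V\le96\,E\{Y^T\nu(\Lambda)Y\},\qquad\Lambda(x)=\tfrac12\sum_j\bar F_j(x)\bar F_j(x)^T.\tag{15}$$

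The matrix $\Lambda$ satisfies

$$0\le\Lambda\le I,\qquad\operatorname{tr}\Lambda\le s_n,\qquad\lambda(\Lambda)\le I.\tag{16}$$

To check the last bound, let $w_a$ be the part of a vector $w$ belonging to row $a$. Cauchy–Schwarz within each block gives $w^T\Lambda w\le\sum_a1_a|w_a|^2/(\alpha_a+1)$. Now integrate and use (2).

Put $S=\{I+\nu(\Lambda)\}^{1/2}$ and $T=E|SY|^2$, so that $\operatorname{Var}V\le96T$. Applying (9) to $SY$ gives

$$T\le|E(SY)|^2+2E\,\nu(|SF|^2)+2E\,\nu(|S'Y|^2).\tag{17}$$

The first term is at most $2N$, because $ES^2\le2I$ and $E|Y|^2\le N$.

For the second term, write $E\nu(|SF|^2)=\lambda(|F|^2)+E\operatorname{tr}\{\nu(\Lambda)\nu(FF^T)\}$. Separate the last expectation into a product of means and a covariance. By (9), (11) and (16),

$$E\nu(|SF|^2)\le2\lambda(|F|^2)+\{\lambda(\operatorname{tr}\Lambda^2)\,\lambda(|F|^4)\}^{1/2}\le4N.$$

For the third term, differentiating $S^2$ gives $SS'(x)+S'(x)S=\Lambda(x)$. The solution is

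$$S'(x)=\int_0^\infty e^{-tS}\Lambda(x)e^{-tS}\,dt.$$

We have $S\ge I$ and $\nu(\Lambda^2)\le S^2$. Also $se^{-ts}\le(s/t)^{1/2}$ for positive $s,t$. Minkowski's inequality yields

$$\nu(|S'Y|^2)^{1/2}\le\int_0^\infty e^{-t}|Se^{-tS}Y|\,dt\le|S^{1/2}Y|\int_0^\infty e^{-t}t^{-1/2}dt\le2\,(|Y|\,|SY|)^{1/2}.$$

Thus (17) implies $T\le10N+8(NT)^{1/2}$. It follows that $T\le CN$, and

$$\operatorname{Var}V\le CN.\tag{18}$$

### 4.3 COMPARISON WITH NORMAL MOMENTS

We now use Lindeberg's replacement method. Fix a row, condition on the earlier rows, and omit the row label. The variable $GD=\sum_bG_by_b$ has $l$th cumulant $(l-1)!\,\alpha\sum_b\pi_by_b^l$. Since $G$ and $D$ are independent,

$$ED^j=\frac1{\alpha(\alpha+1)\cdots(\alpha+j-1)}\sum_{\mathcal P}\prod_{B\in\mathcal P}\Big\{(|B|-1)!\,\alpha\sum_b\pi_by_b^{|B|}\Big\},$$

where $\mathcal P$ ranges over the partitions of $\{1,\dots,j\}$. For $j\ge3$ there are three kinds of partition.

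- A partition containing a singleton contributes zero.
- A pairing contributes $c_2^{j/2}\{1+O(1/(\alpha+1))\}$. The error is $O(c_4c_2^{(j-4)/2})$, because $c_2^2/(\alpha+1)\le c_4$.
- Any other partition contributes at most $C\prod_Bc_{|B|}$ in absolute value. Log-convexity of moments gives $c_lc_{l'}\le c_2c_{l+l'-2}$, so the product is at most $c_lc_2^{(j-l)/2}$ for some $l\ge3$.

For a standard normal $\xi$, we therefore have

$$\big|ED^j-c_2^{j/2}E\xi^j\big|\le C\sum_{l=3}^jc_lc_2^{(j-l)/2}.\tag{19}$$

The left side vanishes for $j\le2$.

Define Hermite polynomials by $\sum_k\mathrm{He}_k(z,v)t^k/k!=\exp(tz-t^2v/2)$. They satisfy $E\,\mathrm{He}_k(z+\sqrt c\,\xi,v+c)=\mathrm{He}_k(z,v)$. Let $Z_a$ and $V_a$ be the partial sums of $Z$ and $V$ through row $a$. The increment of $\mathrm{He}_k(Z_a,V_a)$ at that row has conditional mean

$$\sum_{j=3}^k\binom kj\mathrm{He}_{k-j}(Z_a-D_a,V_a)\,\{E(D_a^j\mid\text{earlier rows})-c_{a,2}^{j/2}E\xi^j\}.$$

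Put $Z_*=\max_a|Z_a|+V^{1/2}$. The inequalities of Doob and Rosenthal give $\|Z_*\|_p\le C\|Z\|_p$ for $p\ge2$ (Hall and Heyde, 1980, Chapter 2). Hence $\|Z_*\|_p\le CN^{1/2}$ by (10). Cauchy–Schwarz gives $K_l\le(VK_{2l-2})^{1/2}$. Summing the increments and using (19) and (12), we obtain

$$|E\,\mathrm{He}_k(Z,V)|\le C\sum_{l=3}^kE(K_lZ_*^{k-l})\le C\sum_{l=3}^k(EK_{2l-2})^{1/2}\|Z_*^{k-l+1}\|_2\le CN^{(k-1)/2}.$$

Now replace $V$ by $EV$. By the mean value theorem and (18), the expectation changes by at most

$$C\,\|V-EV\|_2\,\|(Z_*+N^{1/2})^{k-2}\|_2\le CN^{(k-1)/2}.$$

The exponential generating function of the numbers $E\,\mathrm{He}_k(Z,EV)$ is $\exp\{\sum_{k\ge3}\kappa_k(Z)t^k/k!\}$. Taking logarithms gives $\kappa_k(Z)=O(N^{(k-1)/2})$. Polarization, applied to the functions $k^{-1}\sum_j\pm f_j$, extends this bound to joint cumulants.

**Proposition 2.** Let $k\ge3$ and $N\ge1$. If $|f_j|\le1$ and $\lambda(f_j^2)\le N$ for $j=1,\dots,k$, then

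$$|\kappa\{\nu(f_1),\dots,\nu(f_k)\}|\le C_kN^{(k-1)/2}.$$

## 5 UPPER BOUNDS

Assume $M\ge1$. Put $f=1_e(1_h-\hat q_1)$, so that $\lambda(f)=0$ and $\lambda(f^2)=M\hat q_1(1-\hat q_1)$. Define

$$u=\nu(f)/M,\qquad\rho=\nu(1_e)/M-1,\qquad\delta=Q-\hat q_1=\frac u{1+\rho}.$$

Both $u$ and $\rho$ have mean zero, and their $L^p$ norms are $O(M^{-1/2})$ by (10). The same bound holds for $\delta$, since $\delta=u-\delta\rho$ and $|\delta|\le1$. By Proposition 2, joint cumulants of $(u,\rho)$ of order $j\ge3$ are $O(M^{-(j+1)/2})$.

### 5.1 MEANS

Consider the expansion, for small $t$,

$$\frac{E\{tu(1+t\rho)^{z-1}\}}{E(1+t\rho)^z}=\sum_{s\ge1}A_s(z)\,t^s.\tag{20}$$

At $t=1$ and $z=j$, the left side is $q^{(j)}-\hat q_1$. Writing $\delta_t=tu/(1+t\rho)$ and $\ell_t=\log(1+t\rho)$, the left side also equals

$$\frac{E(\delta_te^{z\ell_t})}{Ee^{z\ell_t}}=\sum_{i\ge0}\frac{z^i}{i!}\,\kappa(\delta_t,\underbrace{\ell_t,\dots,\ell_t}_i).$$

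The coefficient of $z^i$ in $A_s$ is therefore a universal linear combination of joint cumulants of $i+1$ monomials in $(u,\rho)$, of total degree $s$. It is $O(M^{-s/2})$. It vanishes for $i\ge s$, and equals $\kappa(u,\rho,\dots,\rho)/i!$ for $i=s-1$.

The series need not converge at $t=1$, but for fixed $L$ and $j=0,\dots,k$ we have

$$q^{(j)}-\hat q_1=\sum_{s=1}^LA_s(j)+O(M^{-(L+1)/2}).\tag{21}$$

For $j=0$, this follows from $\delta=u\sum_{i<L}(-\rho)^i+\delta(-\rho)^L$. For $j\ge1$, multiply the truncation error in (20) by the denominator. The result is a polynomial in $t$ with terms only of degrees $L+1,\dots,L+j$, and its coefficient of $t^s$ is $O(M^{-s/2})$. At $t=1$ the denominator is at least 1, by Jensen's inequality. This proves (21).

Now $\mu_q-\tilde q_k=\sum_{j=0}^k(-1)^j\binom kjq^{(j)}$. This alternating sum annihilates polynomials in $j$ of degree less than $k$, and sends $j^k$ to $(-1)^kk!$. Taking $L=k+1$ gives

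$$\mu_q-\tilde q_k=(-1)^k\kappa(u,\underbrace{\rho,\dots,\rho}_k)+O(M^{-(k+2)/2}).\tag{22}$$

The cumulant is $O(M^{-1})$ for $k=1$, and $O(M^{-(k+2)/2})$ for $k\ge2$.

The adjustment $\hat q_4$ is close to $\tilde q_2$. The first inequality in (9) gives $m\sigma_{rr}\le E\{R(1-R)\}$, so $\tau\le1/(m+1)$. Also $\hat q_2-\hat q_1=E(u\rho)/(1+E\rho^2)=O(M^{-1})$. By (5), $\hat q_4-\tilde q_2=O(M^{-2})$.

For comparison, fix the network, the query and $\pi$, and let all $\alpha_a$ grow in proportion to $m$. A joint cumulant of at least $s+1$ fixed polynomials in $\Theta$ is then $O(m^{-s})$. This is the classical scaling of cumulants (James and Mayne, 1962), and it has a short proof here. Apply (7) to $\psi\exp(\sum_jt_j\phi_j)$, divide by $E\exp(\sum_jt_j\phi_j)$, and take the coefficient of $t_1\cdots t_i$:

$$\kappa\{(\theta_b-\pi_b)\psi,\phi_1,\dots,\phi_i\}=\frac1\alpha\Big[\kappa(\mathcal D_b\psi,\phi_1,\dots,\phi_i)+\sum_j\kappa\{\psi\,\mathcal D_b\phi_j,(\phi_l)_{l\ne j}\}\Big].$$

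Every polynomial is a constant plus terms of the form $(\theta_{b|a}-\pi_{b|a})\psi$, so the claim follows by induction on $s$. Since $u$ and $\rho$ are fixed polynomials, every coefficient of $A_s$ that survives the alternating sum is $O(m^{-k})$. Taking $L=2k$ in (21) completes the proof of the next result.

**Proposition 3.** Put $\beta_1=1$, and $\beta_k=(k+2)/2$ for $k\ge2$. For every discrete network and every query with $M\ge1$,

$$|\tilde q_k-\mu_q|\le C_kM^{-\beta_k}.$$

Both $\hat q_3$ and $\hat q_4$ have error at most $CM^{-2}$. For a fixed network, query and mean tables, with hyperparameters proportional to $m$, the error of $\tilde q_k$ is $O(m^{-k})$.

### 5.2 VARIANCES

Squaring $\delta=u-u\rho+\delta\rho^2$ gives $E\delta^2=Eu^2-2E(u^2\rho)+O(M^{-2})$. The quantity $E(u^2\rho)$ is a third cumulant, so it is $O(M^{-2})$. Also $E\delta=O(M^{-1})$. Hence

$$\sigma_{qq}=Eu^2+O(M^{-2}).$$

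The doubling approximation has the same expansion:

$$\hat v_2=\frac{Eu^2}{1+E\rho^2}-(\hat q_2-\hat q_1)^2=Eu^2+O(M^{-2}).$$

For the delta method, note that $u=\rho=0$ at $\Theta=\pi$, so $Q$ and $u$ have the same gradient there. In the notation of Section 4.1, its entries are $\lambda(f_{ab})/M$, up to an additive constant in each row. Thus $\hat v_1=|EY|^2/M^2$, whereas $Eu^2=E|Y|^2/M^2$. By (9), (11) and (13),

$$0\le Eu^2-\hat v_1=\frac{E|Y-EY|^2}{M^2}\le\frac{\lambda(|F|^2)}{M^2}\le\frac{\hat q_1(1-\hat q_1)}{(1+\alpha_{\min})M}.$$

These calculations separate the two methods.

**Proposition 4.** There is an absolute constant $C$ such that, whenever $M\ge1$,

$$|\hat v_2-\sigma_{qq}|\le\frac C{M^2},\qquad-\frac C{M^2}\le\sigma_{qq}-\hat v_1\le\frac{\hat q_1(1-\hat q_1)}{(1+\alpha_{\min})M}+\frac C{M^2}.$$

In example (1), we have $M=m$, $\hat q_1=1/2$ and $\alpha_{\min}=m/d$. The last bound is attained there up to $O(M^{-2})$, uniformly in $d$.

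## 6 LOWER BOUNDS

We construct pairs of queries that $k$ replicates cannot distinguish. Let $H$ take values $\pm1$, and put $U=P_\Theta(H1_e)$. The two queries $H=\pm1$ have $QR=(R\pm U)/2$. They give the same numbers (3) provided

$$E(U^iR^j)=0\quad\text{for all odd }i\text{ with }i+j\le k.\tag{23}$$

Their means differ by $E(U/R)$. Under (23), every $k$-replicate approximation thus errs by at least $|E(U/R)|/2$ on one of them. Both networks below satisfy the BDe constraints, so it suffices to specify $m$ and the mean tables.

### 6.1 ONE REPLICATE

Let $A$ and $B$ be fair binary roots, and let the evidence be a deterministic node indicating $A+B\ge1$. Give their child $H$ mean $0$, $-1/4$ and $1/2$ when $A+B$ is $0$, $1$ and $2$, respectively. Then $EU=0$, so (23) holds for $k=1$.

Each root parameter has variance $s=1/\{4(m+1)\}$, and a direct calculation gives $E(UR)=s(1/4-s)$. For the query $H=1$, we have $M=3m/4$ and $u=2U/3$. Expression (22) yields

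$$\mu_q-\tfrac12=-\frac m{18(m+1)^2}+O(m^{-3/2}).$$

The two means therefore differ by an amount of order $M^{-1}$.

### 6.2 TWO OR MORE REPLICATES

Fix $k\ge2$. The idea is to let $R$ average many poorly known rows, while one rare state reads all of these rows and responds nonlinearly to their sum. Let $n$ now be a large integer, put $m=n+1$, and use the following nodes.

- A root $A$ is uniform on $\{0,\dots,n\}$.
- For $i=1,\dots,n$, a deterministic node $I_i$ indicates $A\in\{0,i\}$. Its binary child $B_i$ has mean $1/2$ in both rows.
- A child $T\in\{\pm1\}$ of $B_1,\dots,B_n$ has mean $g(\Sigma)$, where $\Sigma=n^{-1/2}\sum_i(2B_i-1)$.
- A root $T_0\in\{\pm1\}$ has mean zero.
- For each odd $l$ with $3\le l\le k$, two binary children $J_l,J'_l$ of $A$ have means $p_l,p'_l$ in every row.
- The evidence node indicates that $A=0$, or that $A=i\ge1$ and $B_i=1$.
- The hypothesis node is $H=T\prod_l(2J_lJ'_l-1)$ if $A=0$, and $H=T_0$ otherwise.

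The function $g$ and the probabilities $p_l,p_l'$ are chosen below.

The table of $A$ is $(G_0,\dots,G_n)/G$, with independent standard exponential $G_i$. The row $I_i=1$ of $B_i$ has weight 2, so its success probability $\theta_i$ is uniform on $(0,1)$. The rows $A=0$ of $J_l$ and $J'_l$ have weight 1, so their success probabilities $\omega_l,\omega_l'$ are Beta$(p_l,1-p_l)$ and Beta$(p'_l,1-p'_l)$. Put

$$S=\sum_{i=1}^nG_i\theta_i,\qquad\Psi=P_\Theta(T\mid A=0),\qquad\eta=P_\Theta(T_0),\qquad\zeta=\prod_l(2\omega_l\omega_l'-1).$$

Then $M=1+n/2$, and

$$GR=G_0+S,\qquad GU=\eta S+G_0\zeta\Psi.\tag{24}$$

Here $\eta$, $\zeta$, $G_0$ and the pair $(S,\Psi)$ are independent, $\eta$ is symmetric, and $G$ is independent of $(U,R)$.

We first arrange that

$$E\zeta\ne0,\qquad E\zeta^l=0\quad\text{for odd }l\text{ with }3\le l\le k.\tag{25}$$

Fix $l$ and drop it as a subscript. The factor $2\omega\omega'-1$ has mean zero exactly when $pp'=1/2$. On this curve,

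$$E(\omega\omega')^j=\frac1{2(j!)^2}\prod_{i=1}^{j-1}\{\tfrac12+i(p+p')+i^2\},\qquad j\ge1.$$

So on the curve, $E(2\omega\omega'-1)^l$ is a polynomial of degree exactly $l-1$ in $p+p'$. Choose $p\in(1/2,1)$ at which it is nonzero.

Now hold $p$ fixed and vary $p'$. The $l$th moment tends to $-1$ as $p'\to0$. As $p'\to1$, it tends to $E(2\omega-1)^l$. This limit is positive, because the density of $\omega$ is larger at $x$ than at $1-x$ for $x>1/2$. The moment therefore vanishes at some $p'\ne1/(2p)$. Making this choice for each $l$ gives (25), independently of $n$.

We next choose $g$. Put $W=(S-n/2)/\sqrt n$. Then $E(\Psi W^j)=E\{g(\Sigma)W^j\}$, where the $B_i$ are drawn independently with probabilities $\theta_i$. The pair $(\Sigma,W)$ is a normalized sum of i.i.d. pairs whose components have covariance $E\{(2\theta_1-1)\theta_1\}=1/6$. It converges in distribution to a normal pair $(\Sigma_\infty,W_\infty)$, and its moments of each order stay bounded.

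Since the covariance is nonzero, $r_j(s)=E(W_\infty^j\mid\Sigma_\infty=s)$ is a polynomial of degree exactly $j$. The functions $g_i(s)=e^{-s^2}r_i(s)$ are bounded and continuous, so

$$E\{g_i(\Sigma)W^j\}\to E\{e^{-\Sigma_\infty^2}r_i(\Sigma_\infty)r_j(\Sigma_\infty)\},\qquad0\le i,j\le k.$$

The limit is a positive definite Gram matrix. For large $n$, the matrix on the left thus has a bounded inverse. Consequently there is a $c>0$, independent of $n$, and a linear combination $g$ of the $g_i$ with $|g|\le1/2$, such that

$$E(\Psi W^j)=0\quad(j<k),\qquad E(\Psi W^k)=c.\tag{26}$$

To verify (23), expand $(GU)^i(GR)^j$ by (24), with $i$ odd and $i+j\le k$. Terms with an odd power of $\eta$ have mean zero. The other terms contain an odd power of $\zeta$, and by (25) only the first power can contribute. Those terms have means proportional to $E(\Psi S^s)$ with $s\le k-1$, which vanishes by (26). Dividing by $EG^{i+j}$ proves (23).

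It remains to evaluate $E(U/R)=E\zeta\cdot E\{G_0\Psi/(G_0+S)\}$. Put $\varepsilon=(G_0-1+\sqrt n\,W)/M$, so that $\|\varepsilon\|_p=O(M^{-1/2})$ and

$$\frac1{G_0+S}=\frac1M\sum_{j=0}^{k+2}(-\varepsilon)^j+\frac{(-\varepsilon)^{k+3}}{G_0+S}.$$

By (26), $E(G_0\Psi\varepsilon^j)$ is zero for $j<k$, and equals $cn^{k/2}M^{-k}$ for $j=k$. Since $|G_0\Psi|\le G_0+S$, we obtain

$$E(U/R)=(-1)^k\,c\,E\zeta\,\frac{n^{k/2}}{M^{k+1}}+O(M^{-(k+3)/2}).$$

This has exact order $M^{-(k+2)/2}$. Together with Section 6.1 and Proposition 3, it determines the minimax rates.

**Proposition 5.** For each $k\ge1$ there are positive constants $c_k,C_k$ such that, for all $t\ge1$,

$$c_k\,t^{-\beta_k}\le\inf_{\hat q}\ \sup_{M\ge t}|\hat q-\mu_q|\le C_k\,t^{-\beta_k}.$$

The infimum is over all $k$-replicate approximations. The supremum is over all discrete networks and queries with $M\ge t$. The upper bound is attained by $\tilde q_k$, and the lower bound holds even under BDe constraints.

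## 7 CONCLUSION

Several questions remain. Our bounds are informative only when $M$ is large, so they do not cover very improbable evidence. We have not evaluated the constants, analyzed the adjusted variances $\hat v_3$ and $\hat v_4$ of Hooper *et al.* (2009), or treated continuous variables. The lower bounds concern formulas based on (3), and do not apply to other methods such as simulation. The construction for $k\ge2$ uses deterministic nodes and large tables, and narrower classes of networks may allow faster rates.

This paper establishes three results.

- The minimax error for a query mean has order $M^{-1}$ with one replicate and $M^{-(k+2)/2}$ with $k\ge2$. In particular, the adjusted means of the doubled network have the optimal order.
- The doubling variance has error $O(M^{-2})$ uniformly over networks. The delta method can understate the variance by a term of order $M^{-1}$, and we bound this term sharply.
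- The Dirichlet Poincaré inequality extends to every belief net structure, with the same constant.

Replication is expensive, since $k$ replicates raise each factor size in variable elimination to the power $k$. When every row is well populated, Proposition 4 shows that the cheaper delta method loses little. When many rows are sparse, doubling provides a guarantee that the delta method lacks. Each replicate after the second multiplies the cost in the same way, but improves the worst-case exponent by only half as much.
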